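\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\SEP{{\rm SEP}}
\def\PPT{{\rm PPT}}

\begin{document}
\title{PPT measurements can beat separable measurements in discrimination of two invertible quantum states exactly at the non-dyadic R\'enyi orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrimination of two invertible states on a finite-dimensional system is studied when the measurement on $n$ copies is separable, or has positive partial transpose (PPT), with each copy regarded as one party.
It is proved that separable measurements do not increase the measured R\'enyi divergence per copy at any order $\alpha>0$.
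For PPT measurements, the same statement holds for all pairs of states if and only if $\alpha=1$ or $|1-1/\alpha|$ is an integer power of $2$.
For $\alpha>2$, it fails for every noncommuting pair.
Hence neither two-way LOCC nor separable measurements improve the Han-Kobayashi (strong converse) bound, whereas bound entangled measurements improve it on an interval of rates for every noncommuting pair.
It is also proved that PPT measurements do not attain the quantum Chernoff bound for any such pair.
\end{abstract}

\begin{IEEEkeywords}
Simple hypothesis testing,
Quantum state,
Two-way LOCC,
Separable measurement,
Positive partial transpose,
Bound entanglement,
R\'enyi divergence,
Han-Kobayashi bound
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{eciding} between two quantum states from $n$ copies is one of the basic tasks of quantum statistical inference.
Its asymptotic performance is described by four exponents, namely the Stein bound, the Chernoff bound, the Hoeffding bound, and the Han-Kobayashi bound \cite{HK}.
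All four are known when any measurement on the $n$ copies is allowed.
The first is due to Hiai-Petz \cite{HP} and Ogawa-Nagaoka \cite{ON}, the second to Audenaert et al. \cite{Aud} and Nussbaum-Szko{\l}a \cite{NS}, the third to Hayashi \cite{H07} and Nagaoka \cite{N06}, and the fourth to Hayashi \cite{Hbook} and Mosonyi-Ogawa \cite{MO}.

Less is known when the copies cannot be measured jointly.
Hayashi \cite{H09} determined the four bounds for one-way local operations and classical communication (LOCC), and found that the communication is useless.
He noted that even separable measurements do not improve the Stein bound \cite[Section 3.5]{Hbook}, and left the other bounds open for two-way LOCC and for separable measurements.
A common way to attack such questions is to enlarge the class further, to measurements with positive partial transpose (PPT).
Calsamiglia et al. \cite{Cal} computed this relaxation numerically for qubits.
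Their data indicated that its Chernoff exponent stays below that of collective measurements, and were consistent with its being equal to that of a repeated single-copy measurement.
The relaxation is also used for lower bounds on single-copy protocols in other testing problems; see Akresh-Beckey \cite{AB}.
Underlying these works is the question of how much entanglement a measurement needs in order to do better, in the exponent, than single-copy measurements.

We answer this question for the R\'enyi divergence of the measurement outcomes, from which all four bounds of \cite{H09} are computed.
Throughout, the two states are invertible and the dimension is finite.
Separable measurements never increase this divergence per copy.
For PPT measurements, the answer depends on the order $\alpha$ in an unexpected way.
No pair of states admits an improvement at the orders
\begin{align}
\ldots,\ \frac19,\ \frac15,\ \frac13,\ \frac12,\ \frac23,\ \frac45,\ \frac89,\ \ldots,\ 1,\ \ldots,\ \frac{16}{15},\ \frac87,\ \frac43,\ 2 ,
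\label{list}
\end{align}
which we call {\it dyadic}.
At every other order $\alpha\in(0,\infty)$, some pair of qubit states admits a strict improvement.
At every order $\alpha>2$, every noncommuting pair does.

As a consequence, the Han-Kobayashi part of Hayashi's problem is solved: two-way LOCC and separable measurements give the same bound as one-way LOCC.
However, for every noncommuting pair, PPT measurements give a strictly better bound on an interval of rates.
Such measurements are bound entangled, i.e., they are PPT across every division of the copies without being separable.
For suitable qubit states, the two Han-Kobayashi curves separate and meet again infinitely many times.
We also prove, for all noncommuting pairs, the gap between the PPT and the collective Chernoff bounds that was indicated in \cite{Cal}.
We do not determine the Chernoff and Hoeffding bounds of separable measurements on all $n$ copies (see Remark \ref{r1}).

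Let us mention the closest earlier results.
Berta-Fawzi-Tomamichel \cite{BFT} gave variational formulas for the single-copy measured R\'enyi divergence and showed that a projective measurement attains it.
Brand\~ao et al. \cite{BHLP} and Rippchen-Sreekumar-Berta \cite{RSB} studied exponents for restricted measurements.
The latter paper treats separable and PPT R\'enyi divergences when two parties share the halves of all copies, and proves additivity for certain symmetric states.
Our parties are the copies themselves, so that both hypotheses are product states.
T\'oth-V\'ertesi \cite{TV} showed that PPT entangled {\it states} can be useful in metrology, while our resource is a PPT entangled {\it measurement}.
We construct it from a positivity theorem of Catlin-D'Angelo \cite{CD} and Runge's approximation theorem.

Section \ref{s2} fixes the notation and recalls the result of \cite{H09}.
Section \ref{s3} states the main result, Section \ref{s4} gives a qubit example, and Section \ref{s5} derives the consequences for the error exponents.
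Section \ref{s6} proves the additivity statements.
Sections \ref{s7} and \ref{s8} prove the strict improvement, and Section \ref{s9} proves the gap from collective measurements.

\section{Discrimination of two quantum states under locality restrictions}\label{s2}
Let $\rho\neq\sigma$ be invertible states on a $d$-dimensional system ${\cal H}$.
All POVMs have finitely many outcomes, and $P^M_\rho(y):=\Tr \rho M_y$.
An operator $E$ on ${\cal H}^{\otimes n}$ is {\it separable} when it is a sum of $n$-fold tensor products of positive semidefinite operators.
It is {\it PPT} when $E^{\Gamma_S}\ge0$ for every $S\subset\{1,\ldots,n\}$, where $\Gamma_S$ is the transposition of the copies in $S$.
The classes $\SEP$ and $\PPT$ consist of the POVMs whose elements have the respective property.
Every two-way LOCC measurement belongs to $\SEP$, and $\SEP\subset\PPT$.

For two distributions and $\alpha\in(0,\infty)\setminus\{1\}$, put
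\begin{align*}
Q_\alpha(P\|\overline P):=\sum_y P(y)^\alpha\overline P(y)^{1-\alpha},\qquad
D_\alpha(P\|\overline P):=\frac{\log Q_\alpha(P\|\overline P)}{\alpha-1}.
\end{align*}
The quantities $D_1$ and $D_\infty$ are the limits.
(The parameter $s$ of \cite{H09} is $1-\alpha$.)
For a class ${\rm C}$ of POVMs, define
\begin{align*}
D^{\rm C}_{\alpha,n}:=\sup_{M\in{\rm C}}D_\alpha(P^M_{\rho^{\otimes n}}\|P^M_{\sigma^{\otimes n}}),\qquad
D^{\rm M}_\alpha:=\sup_{M:\text{ POVM on }{\cal H}}D_\alpha(P^M_\rho\|P^M_\sigma).
\end{align*}
Product measurements give $nD^{\rm M}_\alpha\le D^{\SEP}_{\alpha,n}\le D^{\PPT}_{\alpha,n}$.

A test in ${\rm C}$ is a POVM $\{T_n,I-T_n\}\in{\rm C}$, where $T_n$ accepts $\rho$.
Its first and second error probabilities are $\Tr\rho^{\otimes n}(I-T_n)$ and $\Tr\sigma^{\otimes n}T_n$.
The Stein bound is the best exponent of the second when the first tends to $0$.
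The Chernoff bound is the best exponent of their sum.
The Hoeffding bound is the best exponent of the first when the exponent of the second is at least $r>0$.
The Han-Kobayashi bound is
\begin{align*}
B^*_{\rm C}(r):=\inf_{\{T_n\}}\left\{\left.\varliminf_{n\to\infty}\frac{-\log\Tr\rho^{\otimes n}T_n}{n}\ \right|\
\varliminf_{n\to\infty}\frac{-\log\Tr\sigma^{\otimes n}T_n}{n}\ge r\right\}.
\end{align*}
For this last bound, a smaller value means a better performance.

\begin{prop}[Hayashi \cite{H09}]\label{p1}
Suppose that the copies are measured one after another with POVMs chosen adaptively from a set ${\cal X}$, and put $D^{\cal X}_\alpha:=\sup_{M\in{\cal X}}D_\alpha(P^M_\rho\|P^M_\sigma)$.
Then the Stein, Chernoff, Hoeffding, and Han-Kobayashi bounds are, respectively,
\begin{align*}
D^{\cal X}_1,\qquad
\sup_{0<\alpha<1}(1-\alpha)D^{\cal X}_\alpha,\qquad
\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}(D^{\cal X}_\alpha-r),\qquad
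\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(r-D^{\cal X}_\alpha).
\end{align*}
\end{prop}

The regularity conditions of \cite{H09} hold here because the likelihood ratios are uniformly bounded above and below.

With $\theta=1-1/\alpha$, the Han-Kobayashi bound of one-way LOCC becomes
\begin{align}
B^*_\to(r)=\max_{0\le\theta\le1}\{\theta r-\psi(\theta)\},\qquad \psi(\theta):=\theta D^{\rm M}_{1/(1-\theta)}.
\label{oneway}
\end{align}
For a fixed POVM, $\theta D_{1/(1-\theta)}(P\|\overline P)$ is the logarithm of the $L^{1/(1-\theta)}(\overline P)$ norm of $P/\overline P$.
It is continuous and convex on $[0,1]$, and strictly convex when $P\ne\overline P$.
Hence $\psi$ is finite, convex, and lower semicontinuous on $[0,1]$, and so it is continuous.
It is strictly convex because the supremum defining $D^{\rm M}_\alpha$ is attained (by \cite{BFT}, or by Section \ref{s6}).
Thus (\ref{oneway}) has a unique maximizer $\theta(r)$.
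This is a continuous nondecreasing function of $r$, and it takes every value in $(0,1)$.

\section{Main result: Separable and PPT measurements}\label{s3}
We call $\alpha\in(0,\infty)$ {\it dyadic} when $\alpha=1$ or $|1-1/\alpha|=2^j$ for an integer $j$.
These are the orders in (\ref{list}).

\begin{thm}\label{T1}
For all invertible states $\rho,\sigma$, all $\alpha\in(0,\infty)$, and all $n$,
\begin{align}
D^{\SEP}_{\alpha,n}=nD^{\rm M}_\alpha .\label{addsep}
\end{align}
\end{thm}

\begin{thm}\label{T2}
(i) If $\alpha$ is dyadic, then for all invertible states $\rho,\sigma$ and all $n$,
\begin{align}
D^{\PPT}_{\alpha,n}=nD^{\rm M}_\alpha .\label{addppt}
\end{align}
(ii) If $2<\alpha<\infty$, then every noncommuting pair of invertible states satisfies
\begin{align}
D^{\PPT}_{\alpha,n}>nD^{\rm M}_\alpha\quad\text{for some }n.\label{gain}
\end{align}
(iii) If $\alpha\in(0,\infty)$ is not dyadic, then (\ref{gain}) holds for some pair of invertible qubit states.
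\end{thm}

Since $D^{\PPT}_{\alpha,n}$ is superadditive in $n$, the gain in (\ref{gain}) grows linearly with the number of copies.
Commuting states admit no gain at all.
Therefore, for $\alpha>2$, PPT measurements beat separable measurements if and only if the two states do not commute.

For the orders between $1$ and $2$, we have the following sufficient condition.

\begin{lem}\label{L1}
Let $\rho,\sigma$ be noncommuting invertible qubit states, and let $\alpha>1$ be non-dyadic.
Write the states in an orthonormal basis attaining $D^{\rm M}_\alpha$, and put
$s_*:=\alpha\bigl|\log\frac{\rho_{11}\sigma_{00}}{\rho_{00}\sigma_{11}}\bigr|$.
Then (\ref{gain}) holds if
\begin{align}
\frac{s_*}{2}\coth\frac{s_*}{2}\le\pi\,\frac{|\sigma_{01}|}{\sqrt{\sigma_{00}\sigma_{11}}}.\label{cond}
\end{align}
\end{lem}

\section{Simple example}\label{s4}
Let $S_x,S_z$ be the Pauli matrices, and put
\begin{align}
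\sigma=\frac12\Bigl(I+\frac12S_z\Bigr),\qquad \rho=\sigma+\frac{\epsilon}{2}S_x .\label{ex}
\end{align}
For the basis with Bloch vector $(n_x,n_y,n_z)$, Taylor's formula gives
\begin{align*}
Q_\alpha=1+\frac{\alpha(\alpha-1)}{2}\,\epsilon^2\Bigl(\frac{n_x^2}{1-n_z^2/4}+O(\epsilon)\Bigr),
\end{align*}
uniformly in the basis and in $\alpha\in(1,2]$.
The fraction $n_x^2/(1-n_z^2/4)$ is maximal only at $n_x=\pm1$.
Hence, as $\epsilon\to0$, the optimal bases converge to the eigenbasis of $S_x$, uniformly in $\alpha\in(1,2]$.
The left-hand side of (\ref{cond}) then tends to $1$, and the right-hand side tends to $\pi/2$.

Fix a sufficiently small $\epsilon>0$.
By Theorem \ref{T2} (i), (ii) and Lemma \ref{L1}, the single pair (\ref{ex}) satisfies (\ref{gain}) at every $\alpha>1$ except $2,\frac43,\frac87,\ldots$, and at none of these.
In particular, this gives Theorem \ref{T2} (iii) for $\alpha>1$.

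\section{Application to the error exponents}\label{s5}
\begin{thm}\label{T3}
Let $\rho\ne\sigma$ be invertible states and $r>0$.

(i) $B^*_{\SEP}(r)=B^*_\to(r)$. Hence two-way LOCC also has this bound.

(ii) If $\theta(r)\in\{0\}\cup\{1,\frac12,\frac14,\ldots\}$, then $B^*_{\PPT}(r)=B^*_{\SEP}(r)$.

(iii) If $0<\theta(r)<1$ and (\ref{gain}) holds at $\alpha=1/(1-\theta(r))$, then $B^*_{\PPT}(r)<B^*_{\SEP}(r)$.
For every noncommuting pair, this is the case on the nonempty open interval $\{r\mid \frac12<\theta(r)<1\}$.
For the pair (\ref{ex}), it is the case at every rate not covered by (ii).
\end{thm}

\begin{IEEEproof}
We use Nagaoka's argument \cite{N01}.
If $\alpha>1$ and $D^{\rm C}_{\alpha,n}=nD^{\rm M}_\alpha$ for all $n$, every test in ${\rm C}$ satisfies
\begin{align*}
(\Tr\rho^{\otimes n}T_n)^\alpha(\Tr\sigma^{\otimes n}T_n)^{1-\alpha}\le e^{n(\alpha-1)D^{\rm M}_\alpha}.
\end{align*}
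Hence $B^*_{\rm C}(r)\ge\theta r-\psi(\theta)$ at $\theta=1-1/\alpha$.
This bound is trivial at $\theta=0$.
It holds for all tests at $\theta=1$, since $\rho\le e^{\psi(1)}\sigma$.
Thus (i) and (ii) follow from (\ref{addsep}) and (\ref{addppt}).

For (iii), let (\ref{gain}) hold with $n=k$, and put $\psi_k(\theta):=\theta D^{\PPT}_{1/(1-\theta),k}/k$.
Like $\psi$, this function is continuous on $[0,1]$.
Apply Proposition \ref{p1} to blocks of $k$ copies, with ${\cal X}=\PPT$.
The resulting tests are PPT, so $B^*_{\PPT}(r)\le\max_\theta\{\theta r-\psi_k(\theta)\}$.
We have $\psi_k\ge\psi$, with strict inequality at the unique maximizer in (\ref{oneway}).
Hence this maximum is smaller than $B^*_\to(r)$.
\end{IEEEproof}

The dyadic orders accumulate at $1$ from above, and $D^{\rm M}_\alpha\to D^{\rm M}_1$ along them (Section \ref{s6}).
So the same argument shows that the Stein bound of PPT measurements remains $D^{\rm M}_1$.

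The orders below $1$ govern measurements on blocks.

\begin{cor}\label{C1}
Divide the copies of two invertible states into blocks of a fixed length $k$, and measure the blocks one after another with adaptively chosen POVMs.
If these POVMs are separable, all four bounds per copy equal those of one-way LOCC, for every $k$.
If they are PPT, the Chernoff bound is strictly larger for some pair of invertible states and some $k$.
\end{cor}

\begin{IEEEproof}
The first statement follows from Proposition \ref{p1} and Theorem \ref{T1}.
For the second, let $P=(\frac12,\frac12)$ and $\overline P=(\delta,1-\delta)$ with $0<\delta<\frac12$.
The unique minimizer $\alpha_0\in(0,1)$ of $Q_\alpha(P\|\overline P)$ is continuous in $\delta$ and tends to $1$ as $\delta\to0$.
So we can make it non-dyadic.
Theorem \ref{T2} (iii) gives qubit states $\rho,\sigma$ and a PPT POVM that has a strict gain at $\alpha_0$.
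By continuity, the gain persists on a neighborhood of $\alpha_0$.

Now consider $\rho\otimes P^{\otimes K}$ and $\sigma\otimes\overline P^{\otimes K}$.
The classical part can be read first without disturbance.
Hence the one-way Chernoff bound of this pair is the maximum over $\alpha$ of $(1-\alpha)\{D^{\rm M}_\alpha+KD_\alpha(P\|\overline P)\}$.
For large $K$, this maximum is attained in the above neighborhood, where the PPT POVM gives a larger value.
\end{IEEEproof}

\begin{rem}\label{r1}
The fixed block length is needed in the proof of Corollary \ref{C1}.
A separable POVM on all $n$ copies need not produce a sequence of conditionally independent outcomes, and Proposition \ref{p1} does not apply to it.
Thus Theorem \ref{T1} does not determine the Chernoff or Hoeffding bound of the whole class $\SEP$.
\end{rem}

For these two bounds, we have the following converse without any restriction on blocks.

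\begin{thm}\label{T4}
For noncommuting invertible states, the Chernoff bound of PPT measurements is strictly smaller than that of arbitrary measurements.
The same holds for the Hoeffding bound at every rate $0<r<\Tr\rho(\log\rho-\log\sigma)$.
\end{thm}

\section{Proof of the additivity: (\ref{addsep}) and (\ref{addppt})}\label{s6}
First, let $\alpha\ne1$.
For $\alpha<1$, exchanging $\rho$ with $\sigma$ and $\alpha$ with $1-\alpha$ preserves $Q_\alpha$ and the set of dyadic orders.
So we assume that $\alpha>1$ or $\alpha\le\frac12$.

Choose an orthonormal basis $\{e_i\}$ that maximizes $D_\alpha$ among all orthonormal bases.
Put $t_i:=\rho_{ii}/\sigma_{ii}$ and $t:=\diag(t_i)$.
Let $L(v,v'):=(v-v')/(\log v-\log v')$, with $L(v,v):=v$.
For a Hermitian matrix $Z$ and a real number $x$, define the matrix $Z_x$ by
\begin{align*}
(Z_x)_{ij}:=Z_{ij}/L(t_i^{-x},t_j^{-x}).
\end{align*}
With $\re X:=(X+X^*)/2$, comparison of the entries gives
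\begin{align}
Z_{-x}=t^{-x}Z_xt^{-x},\qquad Z_{x/2}=\re(t^{-x/2}Z_x).\label{ids}
\end{align}

\begin{lem}\label{L2}
There is a Hermitian matrix $Z$ such that
\begin{align}
\rho=Z_{1-\alpha},\qquad\sigma=Z_{-\alpha}.\label{rep}
\end{align}
\end{lem}

\begin{IEEEproof}
We need $\rho_{ij}L(t_i^{\alpha-1},t_j^{\alpha-1})=\sigma_{ij}L(t_i^\alpha,t_j^\alpha)$, which is clear for $i=j$.
For $i\ne j$, stationarity of $\sum_i\rho_{ii}^\alpha\sigma_{ii}^{1-\alpha}$ under the unitary rotations of the plane spanned by $e_i,e_j$ gives
\begin{align*}
\alpha(t_i^{\alpha-1}-t_j^{\alpha-1})\rho_{ij}+(1-\alpha)(t_i^\alpha-t_j^\alpha)\sigma_{ij}=0 .
\end{align*}
This is the claim when $t_i\ne t_j$.
When $t_i=t_j$, merging the outcomes $i$ and $j$ does not change $D_\alpha$.
Any basis of the plane with two different likelihood ratios would then be strictly better.
Hence $\rho-t_i\sigma$ vanishes as a quadratic form on the plane, and $\rho_{ij}=t_i\sigma_{ij}$.
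\end{IEEEproof}

We have $Z_{ii}=\rho_{ii}^\alpha\sigma_{ii}^{1-\alpha}$, so $Q:=\Tr Z$ is the value of $Q_\alpha$ for our basis.
The next lemma is a matrix form of Carlson's inequality, proved by Hardy's method \cite{Hardy}.

\begin{lem}\label{L3}
Let $0<\theta<1$ and $Z_{\theta x}\ge0$.
Then $Z_x\ge0$, and there is $Y\ge0$ with $\Tr Y=Q$ such that every vector $\phi$ satisfies
\begin{align*}
\langle\phi|Z_{\theta x}|\phi\rangle\le\langle\phi|Z_x|\phi\rangle^\theta\langle\phi|Y|\phi\rangle^{1-\theta}.
\end{align*}
\end{lem}

\begin{IEEEproof}
Put $\omega:=t^{-x}$ and $W:=\omega^\theta Z_{\theta x}\omega^\theta\ge0$.
The measure $\nu(d\xi):=\frac{\sin\pi\theta}{\pi}\xi^{-\theta}d\xi$ on $(0,\infty)$ satisfies $\int(v+\xi)^{-1}\nu(d\xi)=v^{-\theta}$.
Comparing the entries, we obtain the first of the following equations, and we define $Y$ by the second:
\begin{align*}
\theta Z_x=\int(\omega+\xi)^{-1}W(\omega+\xi)^{-1}\nu(d\xi),\qquad
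(1-\theta)Y=\int\xi\,(\omega+\xi)^{-1}W(\omega+\xi)^{-1}\nu(d\xi).
\end{align*}
Both matrices are positive semidefinite, and $Y_{ii}=\omega_{ii}^{-\theta}W_{ii}=Z_{ii}$.
For every $v>0$, the Cauchy-Schwarz inequality with the weight $v+\xi$ gives
\begin{align*}
\langle\phi|Z_{\theta x}|\phi\rangle
=\Bigl\|\int W^{1/2}(\omega+\xi)^{-1}\phi\,\nu(d\xi)\Bigr\|^2
\le v^{-\theta}\bigl\{\theta v\langle\phi|Z_x|\phi\rangle+(1-\theta)\langle\phi|Y|\phi\rangle\bigr\}.
\end{align*}
Taking the infimum over $v$ completes the proof.
\end{IEEEproof}

For an operator $E$ on ${\cal H}^{\otimes n}$, write $[X]_E:=\Tr EX^{\otimes n}$.

\begin{lem}\label{L4}
If $E$ is PPT, $A\ge0$, and $K$ is Hermitian, then $[\re KA]_E^2\le[A]_E[KAK]_E$.
\end{lem}

\begin{IEEEproof}
The operator $(\re KA)^{\otimes n}$ is the average, over all subsets $S$, of the tensor product with $AK$ on $S$ and $KA$ elsewhere.
Put $A_S:=(A^{\otimes n})^{\Gamma_S}\ge0$ and $K_S:=(K^{\otimes n})^{\Gamma_S}$.
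The term of $S$ contributes $\Tr E^{\Gamma_S}K_SA_S$.
Since $E^{\Gamma_S}\ge0$,
\begin{align*}
|\Tr E^{\Gamma_S}K_SA_S|^2\le(\Tr E^{\Gamma_S}A_S)(\Tr E^{\Gamma_S}K_SA_SK_S)=[A]_E[KAK]_E .
\end{align*}
\end{IEEEproof}

Now set
\begin{align}
(x,\theta):=\Bigl(-\alpha,\,1-\frac1\alpha\Bigr)\ \text{ if }\alpha>1,\qquad
(x,\theta):=\Bigl(1-\alpha,\,\frac{\alpha}{1-\alpha}\Bigr)\ \text{ if }\alpha\le\frac12 .\label{theta}
\end{align}
Then $Z_{\theta x}\ge0$ by (\ref{ids}) and (\ref{rep}), and $\alpha$ is dyadic exactly when $\theta=2^{-j}$ with $j\ge0$.
We claim that there is $\overline Y\ge0$ on ${\cal H}^{\otimes n}$ with $\Tr\overline Y=Q^n$ such that
\begin{align}
[Z_{\theta x}]_E\le[Z_x]_E^\theta\,(\Tr E\overline Y)^{1-\theta}\label{key}
\end{align}
for all separable $E$, and for all PPT $E$ when $\theta=2^{-j}$.
This is trivial for $\theta=1$.
For separable $E$, take $\overline Y=Y^{\otimes n}$.
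Lemma \ref{L3} gives (\ref{key}) for product vectors, and H\"older's inequality extends it to sums.

Next, let $E$ be PPT and $\theta=2^{-j}$ with $j\ge1$.
Put $x_i:=2^{-i}x$ and $Y_i:=t^{-x_i/2}Z_{x_i}t^{-x_i/2}$.
Lemma \ref{L3} shows that $Z_{x_i}\ge0$ for $0\le i\le j$.
Hence $Y_i\ge0$, and $\Tr Y_i=Q$.
By (\ref{ids}) and Lemma \ref{L4}, $[Z_{x_{i+1}}]_E^2\le[Z_{x_i}]_E[Y_i]_E$.
Iteration gives
\begin{align*}
[Z_{\theta x}]_E\le[Z_x]_E^\theta\prod_{i=0}^{j-1}[Y_i]_E^{2^{i-j}}.
\end{align*}
The exponents in the product sum to $1-\theta$.
The inequality of arithmetic and geometric means now gives (\ref{key}) with $\overline Y=(1-\theta)^{-1}\sum_{i<j}2^{i-j}Y_i^{\otimes n}$.

Let $M$ be a POVM whose elements are PPT and satisfy (\ref{key}), and let $Q_M$ be its value of $Q_\alpha$.
If $\alpha>1$, (\ref{key}) reads $[\rho]_E^\alpha[\sigma]_E^{1-\alpha}\le\Tr E\overline Y$.
Summing over the outcomes gives $Q_M\le Q^n$.
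If $\alpha\le\frac12$, we use $\Tr\re(t^\alpha\sigma)=Q$ and $t^\alpha\sigma t^\alpha=Z_\alpha=Z_{\theta x}$.
Lemma \ref{L4}, (\ref{key}), and H\"older's inequality give
\begin{align*}
Q^n=\sum_y[\re t^\alpha\sigma]_{M_y}
\le\sum_y\bigl([\rho]_{M_y}^\alpha[\sigma]_{M_y}^{1-\alpha}\bigr)^{\frac{1+\theta}{2}}(\Tr M_y\overline Y)^{\frac{1-\theta}{2}}
\le Q_M^{\frac{1+\theta}{2}}\,Q^{n\frac{1-\theta}{2}},
\end{align*}
so that $Q_M\ge Q^n$.
In both cases, $M$ is no better than the product basis.
The case $n=1$ shows that our basis attains $D^{\rm M}_\alpha$, which recovers a result of \cite{BFT}.
This proves (\ref{addsep}) and (\ref{addppt}) for $\alpha\ne1$.

Finally, $D^{\PPT}_{1,n}\le D^{\PPT}_{\alpha,n}=nD^{\rm M}_\alpha$ for every dyadic $\alpha>1$.
As $\alpha\to1$, $D_\alpha$ converges to $D_1$ uniformly over orthonormal bases.
Hence $D^{\rm M}_\alpha\to D^{\rm M}_1$, and the case $\alpha=1$ follows.

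\begin{rem}\label{r2}
The comparison of $Q_M$ with $Q^n$ used only (\ref{rep}), and did not use $\Tr\rho=\Tr\sigma=1$.
Thus any basis in which two positive definite matrices have the form (\ref{rep}) is optimal for them.
\end{rem}

\section{Construction of PPT measurements}\label{s7}
In this section, we reduce (\ref{gain}) to a problem on polynomials in one complex variable (Lemma \ref{L8}).
Let $\alpha>1$ or $\alpha<\frac12$, and let $\rho,\sigma$ be noncommuting and of the form (\ref{rep}).
If $Z_{ij}=0$ whenever $t_i\ne t_j$, then $\sigma$ commutes with $t$ and $\rho=t\sigma$, which is a contradiction.
So we may label the basis and choose its phases such that $t_0\ne t_1$ and $Z_{01}>0$.
Put $\kappa:=Z_{01}/\sqrt{Z_{00}Z_{11}}$, and define the following functions of a matrix $X$:
\begin{align*}
a:=\frac{X_{00}}{Z_{00}},\qquad b:=\frac{X_{11}}{Z_{11}},\qquad
c:=\frac{X_{01}+X_{10}}{2\sqrt{Z_{00}Z_{11}}},\qquad
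u:=\frac ba,\qquad h:=\frac c\kappa\Bigl(\frac1a-\frac1b\Bigr).
\end{align*}
At $X=Z_x$, with $s=x\log(t_1/t_0)$, we have
\begin{align}
a=t_0^x,\qquad b=t_1^x,\qquad (u,h)=(e^s,s),\qquad \frac{c}{\sqrt{ab}}=\kappa\,\frac{s/2}{\sinh(s/2)}.\label{curve}
\end{align}
Let $s_\rho$ and $s_\sigma$ be the values of $s$ at $\rho$ and $\sigma$, and put $s_*:=\max\{|s_\rho|,|s_\sigma|\}$.
For a function $F(u,h)$, define
\begin{align*}
G(F):=\sgn(\alpha-1)\bigl\{\alpha F(e^{s_\rho},s_\rho)+(1-\alpha)F(e^{s_\sigma},s_\sigma)-F(1,0)\bigr\}.
\end{align*}
When we write $G(\log q)$, it is understood that $q>0$ at these three points.

Let $q$ be a real polynomial in $a^{\pm1},b^{\pm1},c$ that is homogeneous of degree $0$.
For large $N$, $(ab)^Nq$ is a polynomial of degree $2N$.
Replacing each monomial by the corresponding symmetrized tensor product, we obtain a Hermitian operator $T_N(q)$ on ${\cal H}^{\otimes2N}$ with
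\begin{align*}
\Tr T_N(q)X^{\otimes2N}=(ab)^Nq .
\end{align*}
All tensor factors are real symmetric matrices, so $T_N(q)$ is invariant under every partial transposition.
Operators of this kind were used in \cite{Cal}.
We call $q$ {\it admissible} when $T_N(q)\ge0$ for some $N$.
In that case $T_N(q)$ is PPT.
Multiplication by $a$ or $b$ preserves positivity, so $T_N(u^kq)\ge0$ for each integer $k$ and all large $N$.

The first step turns one admissible function into a complete POVM.

\begin{lem}\label{L5}
If an admissible $q\in\mathbb{R}[u^{\pm1},h]$ satisfies $G(\log q)>0$, then (\ref{gain}) holds.
\end{lem}

\begin{IEEEproof}
Normalize $q(1,0)=1$, and put $\gamma:=q(\rho)^\alpha q(\sigma)^{1-\alpha}$.
Then $\gamma-1$ has the sign of $\alpha-1$.
Since $h=(u-1)c/(\kappa b)$, we can write $q=1+(u-1)\tilde q$, where $\tilde q$ is a polynomial of degree $0$ in $a^{\pm1},b^{\pm1},c$.
For sufficiently large $N_0$ and $C$, the Laurent polynomial $p(u):=C(1+u)^{2N_0}u^{-N_0}$ makes both $p\pm\tilde q$ admissible, because $T_{N_0}(p)$ is positive definite on ${\rm span}\{e_0,e_1\}^{\otimes2N_0}$.
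Consider the admissible functions
\begin{align}
q,\ uq,\ \ldots,\ u^{K-1}q,\qquad p+\tilde q,\qquad u^K(p-\tilde q).\label{elements}
\end{align}
Their sum telescopes to $f(u):=\sum_{k<K}u^k+(1+u^K)p(u)$, which does not contain $c$.
Hence $T_N(f)$ is diagonal in the product basis.

Choose $N$ large, and then $\epsilon>0$ with $\epsilon T_N(f)\le I$.
Our POVM consists of the images of (\ref{elements}) under $\epsilon T_N$, together with the diagonal rank-one terms of $I-\epsilon T_N(f)$.
It is PPT.
The diagonal terms contribute $\Tr(I-\epsilon T_N(f))Z^{\otimes2N}=Q^{2N}-\epsilon(K+2p(1))$ to $Q_\alpha$.
By (\ref{curve}), $a(\rho)^\alpha a(\sigma)^{1-\alpha}=b(\rho)^\alpha b(\sigma)^{1-\alpha}=1$.
So each of the first $K$ functions in (\ref{elements}) contributes $\epsilon\gamma$, and the last two contribute $\epsilon$ times a constant.
The total is
\begin{align*}
Q^{2N}+\epsilon\{K(\gamma-1)+C'\},
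\end{align*}
where $C'$ does not depend on $K$, $N$, or $\epsilon$.
For large $K$, this gives (\ref{gain}) with $n=2N$.
\end{IEEEproof}

The second step gives a criterion for admissibility.
Let $F(u,h)$ be holomorphic for $u\ne0$ and real at real points.
For $m\in[0,1]$ and nonzero complex numbers $\lambda,\mu$, define the Hermitian kernel
\begin{align*}
F_m(\lambda,\mu):=F\bigl(\lambda\overline\mu,\ \eta_m(\lambda)+\overline{\eta_m(\mu)}\bigr),\qquad
\eta_m(\lambda):=\frac{m}{2\kappa}\Bigl(\lambda-\frac1\lambda\Bigr).
\end{align*}
We say that $q\in\mathbb{R}[u^{\pm1},h]$ has {\it size} at most $N_0$ when all of its monomials $u^kh^l$ satisfy $|k|+l\le N_0$.
Then $q_m(\lambda,\mu)=\sum_{|k|,|l|\le N_0}q_m^{kl}\lambda^k\overline\mu^{\,l}$.

\begin{lem}\label{L6}
Let $q$ have size at most $N_0$.
If the matrix $(q^{kl}_m)_{|k|,|l|\le N_0}$ is positive definite for every $m\in[0,1]$, then $q$ is admissible.
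\end{lem}

\begin{IEEEproof}
After a diagonal congruence on each copy, we may assume that $Z_{00}=Z_{11}=1$, and we work on $2N$ qubits.
The kernel $q_m$ is obtained from $q$ by substituting $a=1$, $b=\lambda\overline\mu$, $X_{10}=m\lambda$, and $X_{01}=m\overline\mu$.
Consider a monomial $a^{n_0}b^{n_1}X_{10}^iX_{01}^{i'}$ of $(ab)^Nq$, and write $n_1+i=N+k$ and $n_1+i'=N+l$.
Its contribution to $q_m$ is $m^{i+i'}\lambda^k\overline\mu^{\,l}$.
Its contribution to $T_N(q)$ is
\begin{align*}
\frac{n_0!\,n_1!}{(2N)!}\,\Sigma\,\Pi_{N+k}.
\end{align*}
Here $\Pi_w$ projects onto Hamming weight $w$.
The operator $\Sigma$ is the sum, over ordered choices of $i+i'$ distinct sites, of the product of $i$ lowering and $i'$ raising operators.

Let $J_\pm$ be the total raising and lowering operators.
As $N\to\infty$, we have $\Sigma=J_-^iJ_+^{i'}+O(N^{i+i'-1})$ in norm, and $n_0!n_1!/(N!)^2=N^{-i-i'}(1+O(1/N))$.
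An irreducible subspace of total spin $j\in\{0,\ldots,N\}$ has a basis $|k\rangle$, $|k|\le j$, of weight $N+k$, and
\begin{align*}
J_\pm|k\rangle=\sqrt{j(j+1)-k(k\pm1)}\,|k\pm1\rangle .
\end{align*}
For bounded $k$, the coefficient is $j+O(1)$ uniformly in $j$.
This includes the case where it vanishes, since $j$ is then bounded.

Consequently, on this subspace, $\binom{2N}{N}T_N(q)$ is supported on $|k|\le\min\{j,N_0\}$.
There it equals the transpose of a principal submatrix of $(q^{kl}_{j/N})$, up to an error $O(1/N)$ that is uniform in $j$.
The least eigenvalue of $(q_m^{kl})$ has a positive minimum over $[0,1]$.
Hence $T_N(q)\ge0$ for large $N$.
\end{IEEEproof}

The third step replaces positive definiteness by a condition on two points at a time.
We use the following case of the theorem of Catlin-D'Angelo \cite[Theorem 1]{CD}, in the form stated by Tan-To \cite[Theorem 2]{TT}.

\begin{prop}\label{p2}
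Let $R(z,w)$ be a Hermitian kernel on $\mathbb{C}^2$ that is a homogeneous polynomial of degree $N$ in $z$ and in $\overline w$.
Assume that $R(z,z)>0$ for $z\ne0$, that $|R(z,w)|^2<R(z,z)R(w,w)$ for linearly independent $z,w$, and that $\partial\overline\partial\log R(z,z)$ is strictly positive on the projective line.
Then, for all large $k$, the coefficient matrix of $R^k$, indexed by all monomials of degree $kN$, is positive definite.
\end{prop}

We call a Hermitian kernel {\it two-point positive} on a set when its $2\times2$ matrix at any two points of the set is positive semidefinite.
The assumptions of Proposition \ref{p2} hold for $R=R_0+\delta\langle w|z\rangle^N$ whenever $R_0$ is two-point positive, $\delta>0$, and $N\ge1$.
Indeed, the last assumption says that the $2\times2$ matrix formed by $R,\partial R,\overline\partial R,\partial\overline\partial R$ in an affine chart is positive definite.
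This matrix is positive semidefinite for $R_0$, as is seen by merging the two points, and it is positive definite for $\langle w|z\rangle^N$.

Define
\begin{align*}
\Delta F(m,\lambda,\mu):=\frac{F_m(\lambda,\lambda)+F_m(\mu,\mu)-2\re F_m(\lambda,\mu)}{|\lambda-\mu|^2}.
\end{align*}
This is a divided difference of $F_m$ in each of its two variables.
By Cauchy's formula, it extends continuously to $\lambda=\mu$, and locally uniform convergence of $F$ implies that of $\Delta F$.
We also need the following fact.
For any function $f$, the $2\times2$ matrix of the kernel $(1+\lambda\overline\mu)f(\lambda)\overline{f(\mu)}$ at the points $\lambda,\mu$ is at least
\begin{align}
\diag\Bigl(\frac{|f(\lambda)|^2\,|\lambda-\mu|^2}{1+|\mu|^2},\ 0\Bigr).\label{gram}
\end{align}
This holds because it is the Gram matrix of $f(\lambda)(1,\lambda)$ and $f(\mu)(1,\mu)$, and the first entry of (\ref{gram}) is the squared distance of the first vector from the line through $(1,\mu)$.

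Put $\beta:=e^{s_*+1}$ and ${\cal A}:=\{\lambda\mid(2\beta)^{-1}\le|\lambda|^2\le2\beta\}$.

\begin{lem}\label{L7}
If $F\in\mathbb{R}[u^{\pm1},h]$ satisfies $G(F)>0$ and $\Delta F>0$ on $[0,1]\times{\cal A}^2$, then (\ref{gain}) holds.
\end{lem}

\begin{IEEEproof}
For $q\in\mathbb{R}[u^{\pm1},h]$, put $\det_q:=q_m(\lambda,\lambda)q_m(\mu,\mu)-|q_m(\lambda,\mu)|^2$.
As a Laurent polynomial in $\lambda,\overline\lambda,\mu,\overline\mu$, it is divisible by $(\lambda-\mu)(\overline\lambda-\overline\mu)$.
Since
\begin{align*}
\det\nolimits_{1+\tau F}=\tau|\lambda-\mu|^2\Delta F+\tau^2\det\nolimits_F ,
\end{align*}
we can fix a small $\tau>0$ such that $q:=1+\tau F$ has the following properties.
First, $G(\log q)>0$.
Second, for every $m$, the kernel $q_m$ is two-point positive on ${\cal A}$, and $q_m(\lambda,\lambda)\ge\frac12$ there.

We now modify $q$ by the functions $B_N:=(1+u)\{(u/\beta)^N+(\beta u)^{-N}\}$.
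Their kernels are two-point positive everywhere, and they tend to $0$ at the three points in the definition of $G$.
For $\lambda\notin{\cal A}$, put $v:=\max\{|\lambda|^2,|\lambda|^{-2}\}>2\beta$.
Then $(B_N)_m(\lambda,\lambda)\ge(v/\beta)^N$, and for large $N$ this exceeds any fixed polynomial in $v$ on $v\ge2\beta$.
So, after adding one $B_N$ to $q$, we have $q_m(\lambda,\lambda)\ge\frac12$ for all $\lambda\ne0$.

Next, take a pair $(\lambda,\mu)\notin{\cal A}^2$, ordered so that $\lambda$ has the larger value of $v$.
For the new $q$, we have $|\det_q|\le Cv^C|\lambda-\mu|^2$ with a constant $C$.
By (\ref{gram}), a second $B_N$ adds at least $\diag\bigl((v/\beta)^N|\lambda-\mu|^2/(1+v),\,0\bigr)$ to the $2\times2$ matrix.
For large $N$, this entry is at least $2|\det_q|$, so that the matrix becomes positive semidefinite.
Thus we obtain $q$ with $G(\log q)>0$ whose kernels are all two-point positive on $\mathbb{C}\setminus\{0\}$.

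Let $q$ have size at most $N_0$, and add $\delta(1+u)^{2N_0}u^{-N_0}$ to it, with $\delta>0$ so small that $G(\log q)$ stays positive.
For each $m$, the homogenization of $(\lambda\overline\mu)^{N_0}q_m(\lambda,\mu)$ of degree $2N_0$ now satisfies the assumptions of Proposition \ref{p2}.
Hence some power $q_m^k$ has a positive definite coefficient matrix on the indices from $-kN_0$ to $kN_0$.
This property is open in $m$.
It passes to all multiples of $k$, because it says that $q^k_m$ is a sum of Hermitian squares plus a positive multiple of the kernel of $(1+u)^{2kN_0}u^{-kN_0}$.
By compactness, one $k$ works for all $m\in[0,1]$.
Lemma \ref{L6} shows that $q^k$ is admissible, and $G(\log q^k)=kG(\log q)>0$.
Lemma \ref{L5} completes the proof.
\end{IEEEproof}

The last step shows that positivity of $\Delta F$ has to be checked only on a small set.
The function $\Lambda:=e^h/u$ equals $1$ at the three points in the definition of $G$.
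Its kernel has rank one:
\begin{align*}
\Lambda_m(\lambda,\mu)=g_m(\lambda)\overline{g_m(\mu)},\qquad g_m(\lambda):=\frac{e^{\eta_m(\lambda)}}{\lambda},\qquad
\Delta\Lambda=\Bigl|\frac{g_m(\lambda)-g_m(\mu)}{\lambda-\mu}\Bigr|^2 .
\end{align*}
Let $[s_-,s_+]$ be the smallest interval containing $0$, $s_\rho$, and $s_\sigma$.
Define the compact {\it critical set}
\begin{align*}
{\cal C}:=\bigl\{(m,\lambda,\mu)\ \bigm|\ |g_m(\lambda)|=|g_m(\mu)|=1,\ \ \log|\lambda|^2,\log|\mu|^2\in[s_-,s_+],\ \ \Delta\Lambda=0\bigr\}.
\end{align*}

\begin{lem}\label{L8}
Suppose that for every $\epsilon>0$ there is a real polynomial $U(h)$ with $G(U)\ge\frac14$ and $\Delta U\ge-\epsilon$ on ${\cal C}$.
Then (\ref{gain}) holds.
\end{lem}

\begin{IEEEproof}
Put
\begin{align*}
F:=U+N\Lambda+2\epsilon(1+u)\bigl\{1+\Lambda^N+\Lambda^{-N}+(ue^{-s_+})^N+(ue^{-s_-})^{-N}\bigr\}.
\end{align*}
We have $G(\Lambda)=0$, and each term in the braces lies in $(0,1]$ at the three points.
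Hence we can fix $\epsilon$, and then $U$, so that $G(F)>0$ for all $N$.
Every term of $F$ other than $U$ has $\Delta\ge0$, and $\Delta(1+u)=1$.
So $\Delta F>0$ on the open set $\{\Delta U>-2\epsilon\}$, which contains ${\cal C}$.

The rest of $[0,1]\times{\cal A}^2$ is compact and disjoint from ${\cal C}$.
Therefore there is $\delta>0$ such that, at each of its points, either $\Delta\Lambda\ge\delta$, or one of the four rank-one kernels of $\Lambda$, $\Lambda^{-1}$, $ue^{-s_+}$, $u^{-1}e^{s_-}$ has diagonal value at least $1+\delta$ at $\lambda$ or at $\mu$.
By (\ref{gram}), on this set,
\begin{align*}
\Delta F\ge\Delta U+\min\Bigl\{N\delta,\ \frac{2\epsilon(1+\delta)^N}{1+2\beta}\Bigr\},
\end{align*}
which is positive for large $N$.
Truncating the Taylor series of $F$ in $h$ preserves both strict inequalities.
So Lemma \ref{L7} applies.
\end{IEEEproof}

\section{Proof of the strict improvement: (\ref{gain})}\label{s8}
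We first describe the critical set.
For $(m,\lambda,\mu)\in{\cal C}$, write $\lambda=e^{s/2+i\varphi}$, $\mu=e^{s'/2+i\varphi'}$, and $w:=\eta_m(\lambda)+\overline{\eta_m(\mu)}$.
The condition $|g_m(\lambda)|=1$ means $2\re\eta_m(\lambda)=s$, and similarly for $\mu$.
Hence
\begin{align}
\re w=\frac{s+s'}{2},\qquad |\lambda-\mu|^2\Delta U=U(s)+U(s')-2\re U(w).\label{def}
\end{align}
We have $\eta_m(\lambda)=\frac m\kappa\sinh(\frac s2+i\varphi)$.
So, when $s\ne0$, the same condition reads
\begin{align}
m\cos\varphi=\kappa\,\frac{s/2}{\sinh(s/2)},\label{level}
\end{align}
and we take $|\varphi|<\pi/2$.

\begin{lem}\label{L9}
Each point of ${\cal C}$ satisfies one of the following:
\begin{align*}
\text{(A)}\ \ ss'=0;\qquad
\text{(B)}\ \ s'=-s\ne0\ \text{ and }\ w=0;\qquad
\text{(C)}\ \ ss'\ne0\ \text{ and }\ |\im w|>\pi .
\end{align*}
Moreover, $\lambda=\mu$ implies $s=s'=0$.
Case (C) does not occur when
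\begin{align}
\cosh(s_*/2)\le\pi\kappa .\label{small}
\end{align}
\end{lem}

\begin{IEEEproof}
Let $s\ne0$.
By (\ref{level}), $g_m(\lambda)=e^{i\Theta}$ with
\begin{align}
\Theta=\frac m\kappa\cosh\frac s2\,\sin\varphi-\varphi=\frac s2\coth\frac s2\,\tan\varphi-\varphi .\label{Theta}
\end{align}
Also, the real part of $\lambda g_m'(\lambda)/g_m(\lambda)=\frac m\kappa\cosh(\frac s2+i\varphi)-1$ is $\frac s2\coth\frac s2-1>0$.
Thus $g'_m(\lambda)\ne0$, which excludes $\lambda=\mu$.

For fixed $m$, (\ref{level}) shows that $|\varphi|$ increases strictly with $|s|$.
By the last expression in (\ref{Theta}), $\Theta$ has the sign of $\varphi$, and $|\Theta|$ increases strictly with $|s|$.
Hence $\Theta$ determines $|s|$ and $\varphi$.

Now let $ss'\ne0$, and let $\Theta'$ be the value of (\ref{Theta}) for $\mu$.
Since $g_m(\lambda)=g_m(\mu)$, we have $\Theta-\Theta'=2\pi k$ for an integer $k$, and $\im w=2\pi k+\varphi-\varphi'$.
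If $k\ne0$, this gives (C).
If $k=0$, then $|s|=|s'|$ and $\varphi=\varphi'$, which gives (B) because $\lambda\ne\mu$.
Under (\ref{small}), the first expression in (\ref{Theta}) gives $|\Theta|,|\Theta'|<\pi$, so that $k=0$.
\end{IEEEproof}

Case (A) compares $U$ at $s$ with $U$ on the vertical line through $s/2$.
This halving is the source of the dyadic orders.

Fix $H>\pi$ larger than all values of $|\im w|$ on ${\cal C}$.
Let ${\cal R}$ be the rectangle $\{|\re h|\le s_*,\ |\im h|\le H\}$.
To apply Lemma \ref{L8}, it suffices to find a fixed $s_0\in(0,s_*/2]$ and, for all small $\epsilon$, a real polynomial $U$ with $G(U)\ge\frac14$ and
\begin{align}
|U|=O(\epsilon)\ \text{ on }{\cal R}\cap\{|\re h|\le2s_0\},\qquad
U(s)+U(s')-2\re U(w)\ge-O(\epsilon)\ \text{ on }{\cal C}.\label{need}
\end{align}
Indeed, on the compact part of ${\cal C}$ where $\max\{|s|,|s'|\}\ge s_0$, the distance $|\lambda-\mu|$ is bounded below by Lemma \ref{L9}.
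So (\ref{def}) gives $\Delta U\ge-O(\epsilon)$ there.
On the remaining part, $\Delta U$ is the bounded factor $|\eta_m(\lambda)-\eta_m(\mu)|^2/|\lambda-\mu|^2$ times an average of $U''$ over the parallelogram with vertices $s,w,s',\overline w$.
This is $O(\epsilon)$ by Cauchy's estimate.

We use Runge's theorem in the following form.
If a compact set has connected complement, any function that is locally constant near it is a uniform limit of polynomials on it.
In our applications, the set and the function are symmetric under complex conjugation, so the polynomials can be taken real.

{\it Proof of Theorem \ref{T2} (ii):}
For $\alpha>1$, order the labels so that $t_1<t_0$.
With $\theta$ as in (\ref{theta}), we have $s_\sigma=s_*$, $s_\rho=\theta s_*$, and $[s_-,s_+]=[0,s_*]$.
Hence case (B) does not occur, and all the points $w$ lie in
\begin{align*}
{\cal K}:=\{h\in{\cal R}\mid \re h\le s_*/2\ \text{ or }\ |\im h|\ge\pi\}\cup\{s_*\}.
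\end{align*}
When $\alpha>2$, we have $\frac12<\theta<1$, so $\theta s_*\notin{\cal K}$.
The complement of ${\cal K}\cup\{\theta s_*\}$ is connected, because the strip $\{\re h>s_*/2,\ |\im h|<\pi\}$ is open to the right.
Runge's theorem gives a real polynomial $f$ with $f(\theta s_*)=1$ and $|f|^2\le\epsilon$ on ${\cal K}$.
The polynomial $U:=f^2$ is nonnegative on the real line.
So it satisfies (\ref{need}) with $s_0=s_*/4$, and $G(U)=\alpha+O(\epsilon)$.
This proves (\ref{gain}).

For smaller $\theta$, we repeat this construction along the intervals $I_j:=(2^{-j-1}s_*,\,2^{-j}s_*)$.

\begin{lem}\label{L10}
Let $J\ge0$, let $E\subset I_J$ be compact, and let $\epsilon>0$.
There is a real polynomial $V$ such that $V\ge0$ on the real line, $V\ge1$ on $E$, $|V|\le\epsilon$ at $s_*$ and on ${\cal R}\cap\{\re h\le2^{-J-1}s_*\}$, and
\begin{align}
2|V(w)|\le V(s)+2\epsilon\quad\text{whenever }0\le s\le s_*,\ w\in{\cal R},\ \re w=s/2 .\label{halve}
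\end{align}
\end{lem}

\begin{IEEEproof}
Put $\epsilon':=\epsilon/(J+1)$ and ${\cal K}_j:=\{h\in{\cal R}\mid\re h\notin I_j\}$.
The union of ${\cal K}_j$ and a compact subinterval of $I_j$ has connected complement.
Hence there is a square $V_j$ of a real polynomial that satisfies $|V_j|<\epsilon'$ on ${\cal K}_j$ and is as large as we wish on any given compact subset of $I_j$.

Choose $V_J\ge1$ on $E$, and proceed downward in $j$.
Given $V_{j+1}$, let $E_j$ be the set of $s\in[0,s_*]$ such that $|V_{j+1}(w)|\ge\epsilon'$ for some $w\in{\cal R}$ with $\re w=s/2$.
It is a compact subset of $I_j$.
Choose $V_j\ge2\max_{\cal R}|V_{j+1}|$ on $E_j$.
For $s$ and $w$ as in (\ref{halve}), we then have $2|V_{j+1}(w)|\le V_j(s)+2\epsilon'$ for $0\le j<J$, and also $|V_0(w)|<\epsilon'$.
So $V:=\sum_{j=0}^JV_j$ has the stated properties.
\end{IEEEproof}

{\it Proof of Lemma \ref{L1}:}
Order the labels as in the proof of Theorem \ref{T2} (ii).
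By (\ref{curve}), the condition (\ref{cond}) is the same as (\ref{small}).
Hence only case (A) occurs.
Since $\alpha$ is not dyadic, $\theta s_*\in I_J$ for some $J$.
Let $U$ be the polynomial $V$ of Lemma \ref{L10} for $E=\{\theta s_*\}$.
It satisfies (\ref{need}) with $s_0=2^{-J-2}s_*$, and $G(U)\ge\alpha-O(\epsilon)$.
This proves (\ref{gain}).

{\it Proof of Theorem \ref{T2} (iii):}
The case $\alpha>1$ follows from Section \ref{s4}.
By the symmetry $\alpha\leftrightarrow1-\alpha$, it remains to treat a non-dyadic $\alpha<\frac12$.
Then $\theta=\alpha/(1-\alpha)$ lies in $(2^{-J-1},2^{-J})$ for some $J\ge0$.
Choose $s_1\in(2^{-J-1},\theta)$, and put
\begin{align*}
\kappa:=\frac{\sinh(s_1/2)}{s_1/2},\qquad
Z:=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\qquad t_0:=1,\qquad t_1:=e^{1/(1-\alpha)}.
\end{align*}
Define $\rho$ and $\sigma$ by (\ref{rep}).
Then $s_\rho=s_*=1$ and $s_\sigma=-\theta$.
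Both exceed $s_1$ in absolute value, so both matrices are positive definite by (\ref{curve}).
By Remark \ref{r2}, the given basis is optimal.
Section \ref{s7} uses only (\ref{rep}), $t_0\ne t_1$, and $Z_{01}>0$.
The traces can be normalized at the end, because this multiplies $Q_M$ and $Q^n$ by the same factor.

Since $\kappa>1$, (\ref{small}) holds, and case (C) does not occur.
By (\ref{level}), any nonzero $s$ or $s'$ on ${\cal C}$ has absolute value at least $s_1$.
Take $V$ from Lemma \ref{L10} with $E=[s_1,\theta]$.
By Runge's theorem, there is a real polynomial $W$ within $\epsilon$ of $1$ on ${\cal R}\cap\{\re h\le-s_1/2\}$, and within $\epsilon$ of $0$ on ${\cal R}\cap\{\re h\ge-s_1/4\}$.
Put $U:=V-W$.
The first condition in (\ref{need}) holds with $s_0=s_1/8$.
Up to exchanging $\lambda$ and $\mu$, the second has three cases.
\begin{itemize}
\item If $s'=0$ and $s\ge0$, it follows from (\ref{halve}).
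\item If $s'=0$ and $s\le-s_1$, then $U(s)$ and $U(w)$ are both $-1+O(\epsilon)$. So the expression in (\ref{need}) is $1+O(\epsilon)$.
\item If $s=-s'\in[s_1,\theta]$, then $w=0$, $U(s)\ge1-O(\epsilon)$, and $U(s')=-1+O(\epsilon)$.
\end{itemize}
Finally, $G(U)=-\alpha U(1)-(1-\alpha)U(-\theta)+U(0)=1-\alpha+O(\epsilon)$.
This proves (\ref{gain}), and completes the proof of Theorem \ref{T2}.

\section{Proof of the gap from collective measurements: Theorem \ref{T4}}\label{s9}
We adapt the method of Nussbaum-Szko{\l}a \cite{NS} by averaging it over the partial transpositions.
On the real space of Hermitian matrices, $\re\Tr\rho XY$ and $\re\Tr\sigma XY$ are inner products.
Choose a basis $\{X_j\}$ that is orthogonal for both.
Scale it so that $I=\sum_{j\in{\cal J}}X_j$ for a subset ${\cal J}$ of the indices.
Then $P(j):=\Tr\rho X_j^2$ and $\overline P(j):=\Tr\sigma X_j^2$ are strictly positive probability distributions on ${\cal J}$.

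Expand a PPT test as $T=\sum_{\bf j}T_{\bf j}X_{j_1}\otimes\cdots\otimes X_{j_n}$.
Since $0\le T^{\Gamma_S}\le I$,
\begin{align*}
\Tr\sigma^{\otimes n}T\ge\Tr(\sigma^{\otimes n})^{\Gamma_S}(T^{\Gamma_S})^2
=\sum_{{\bf j},{\bf k}}T_{\bf j}T_{\bf k}\prod_{i\notin S}\Tr\sigma X_{j_i}X_{k_i}\prod_{i\in S}\Tr\sigma X_{k_i}X_{j_i}.
\end{align*}
Averaging over $S$ replaces each factor by its real part.
The same argument applies to $\rho$ and $I-T$.
Therefore
\begin{align*}
\Tr\sigma^{\otimes n}T\ge\sum_{{\bf j}\in{\cal J}^n}T_{\bf j}^2\,\overline P^n({\bf j}),\qquad
\Tr\rho^{\otimes n}(I-T)\ge\sum_{{\bf j}\in{\cal J}^n}(1-T_{\bf j})^2P^n({\bf j}).
\end{align*}
The classical test that accepts $P$ when $T_{\bf j}\ge\frac12$ thus has error probabilities at most four times those of $T$.
So the Chernoff and Hoeffding bounds of PPT measurements are at most those of the pair $(P,\overline P)$.

Let $\rho=\sum_kp_k|\phi_k\rangle\langle\phi_k|$ and $\sigma=\sum_lq_l|\chi_l\rangle\langle\chi_l|$ be spectral decompositions.
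For $v>0$, consider the strictly convex function
\begin{align*}
X\mapsto\Tr X^*\sigma X+v\Tr(I-X)\rho(I-X)^* .
\end{align*}
Its minima over the Hermitian matrices and over all matrices are the left and right sides of
\begin{align}
\sum_{j\in{\cal J}}\frac{vP(j)\overline P(j)}{vP(j)+\overline P(j)}\ \ge\
\sum_{k,l}|\langle\chi_l|\phi_k\rangle|^2\frac{vp_kq_l}{vp_k+q_l}.\label{harm}
\end{align}
The unrestricted minimizer solves $\sigma X=v(I-X)\rho$, so it equals $v\sigma^{-1}\rho+O(v^2)$ as $v\to0$.
It is not Hermitian for small $v$, because the states do not commute.
Hence (\ref{harm}) is strict for small $v$.
Integration against $v^{-1-\alpha}dv$ gives
\begin{align}
Q_\alpha(P\|\overline P)>\Tr\rho^\alpha\sigma^{1-\alpha}\qquad(0<\alpha<1).\label{strict}
\end{align}

The bounds for arbitrary measurements are given by the classical formulas with $\Tr\rho^\alpha\sigma^{1-\alpha}$ in place of $Q_\alpha$ \cite{Aud,NS,H07,N06}.
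They are positive in the stated range of $r$.
Each of the two classical bounds of $(P,\overline P)$ is either zero or attained at some $\alpha\in(0,1)$.
So (\ref{strict}) proves Theorem \ref{T4}.

\section{Concluding remarks and future study}
For two invertible states in finite dimension, we have shown that separable measurements never increase the R\'enyi divergence per copy.
Therefore they do not improve the Han-Kobayashi bound, and neither does two-way LOCC.
PPT measurements share this additivity for all pairs precisely at the dyadic orders.
For every noncommuting pair, they improve the Han-Kobayashi bound on an interval of rates.
Thus a measurement can beat all separable measurements in the exponent even though none of its elements has a negative partial transpose.

Our construction gives neither an explicit number of copies nor the size of the gain.
By convexity and (\ref{addppt}), the function $\theta D^{\PPT}_{1/(1-\theta),n}/n$ lies between $\psi$ and the piecewise linear function that agrees with $\psi$ at $\theta=1,\frac12,\frac14,\ldots$.
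It would be interesting to find its limit between these points, and to characterize all pairs that admit a gain at a given order below $2$.
The exact Chernoff and Hoeffding bounds of separable and of PPT measurements are also not determined here.

\end{document}
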